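# Sharp Limits for Learning Event-Time Heterogeneity in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the conditional average treatment effect on the treated (CATT) can be learned as a function of covariates and time since adoption, in a staggered design with black-box nuisance estimates. The doubly robust meta-learner of Lan, Chang, Dillon and Syrgkanis (2025) has mean squared error of order $r_n+\varepsilon^2$, where $r_n$ is the oracle rate and $\varepsilon$ is the product of the nuisance errors. We show that this is minimax optimal under their parallel trends assumption. When trends are also parallel before adoption, it remains optimal at each single horizon and among estimators linear in the outcomes, but a nonlinear learner can do better on the whole curve. Up to constants, the minimax risk then lies between
$$r_n+\kappa\varepsilon^2\qquad\text{and}\qquad r_n+\kappa\varepsilon^2+\frac{\varepsilon^2}{\log^2(2+\varepsilon^2/r_n)},$$
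where $\kappa$ is the largest weight that the loss gives to an interval of horizons $[j,2j]$. The first rate is exact for nonincreasing weights and the second for doubling horizons, at every sample size and panel length. The proof rests on a sharp stable form of Paley's inequality.

## 1 Introduction

Difference-in-differences (DiD) studies with staggered adoption usually report a curve: the effect of a policy at each horizon after adoption. Researchers also want to know how this curve varies with a few covariates, while adjusting for many more. Doubly robust methods make the adjustment with machine learning estimates of a propensity score and an untreated trend (Callaway and Sant'Anna, 2021). Lan et al. (2025) give a meta-learner of this kind for the CATT. Their Theorem 3.6 bounds its error by an oracle term plus a product of nuisance errors, and their Section 5 handles multiple periods by making the horizon a covariate.

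There is good reason to expect the product term to be unavoidable. In the structure-agnostic framework of Balakrishnan et al. (2023), only the accuracy of the nuisance estimates is known. Jin and Syrgkanis (2025) prove that the product rate is then optimal for the average effect on the treated and many other scalar targets. Refinements in partially linear models draw on the law of the treatment noise (Jin et al., 2025) or on separate approximation and stochastic errors of the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026).

Panels offer another resource, the outcomes observed before adoption. One line of work uses them to reduce variance (Chen et al., 2025) or to bound violations of parallel trends (Rambachan and Roth, 2023). Closest to us is work on factor models. Armstrong et al. (2022) choose linear weights against a nuclear norm bound on the error of a preliminary fit. Alexopoulos (2026) applies this to the average effect on the treated and shows that the correction is active exactly when adoption is staggered. Both papers consider linear corrections of a scalar target.

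In this paper, we find minimax rates for the curve, with no restriction on how the effect changes across horizons. The doubly robust bias, as a function of the horizon, is the Fourier transform of a measure whose norm is of order $\varepsilon$. Pre-adoption outcomes reveal its negative frequencies. After a suitable extrapolation of these, all time scales share a single squared-error budget of order $\varepsilon^2$. With $T$ cohorts, this reduces the nuisance term by a factor of up to $\log T$. No linear estimator obtains more than a constant factor.

Without sampling noise, the inequalities involved go back to Paley (1933) and the theory of coefficient multipliers of $H^1$ (Duren, 1970, Chapter 6). With noise, the negative frequencies are only approximately known, which is the setting of de Leeuw and Katznelson (1970). We prove the sharp finite inequality that we need using the near-commutators of Tao (2019). The matching lower bound adapts an example of Méla (1982).

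## 2 Problem Statement

We observe $n$ i.i.d. units over periods $t=0,\dots,2T$. A unit has covariates $W$, an adoption date $G\in\{1,\dots,T,\infty\}$ and outcomes $Y_t$. Put $D=1\{G<\infty\}$. There is no anticipation: $Y_t=Y_t(0)$ for $t<G$, and $Y_t=Y_t(1)$ otherwise. For a subvector $X$ of $W$, the target is
$$\theta_0(x,\ell)=\mathbb E[Y_{G+\ell}(1)-Y_{G+\ell}(0)\mid D=1,X=x],\qquad \ell=0,\dots,T .$$

Lan et al. regard the horizon as a random covariate. We write $\mu$ for its law, so the loss is
$$\|\hat\theta-\theta_0\|^2_{D=1}=\sum_{\ell=0}^T\mu_\ell\,\mathbb E\big[(\hat\theta(X,\ell)-\theta_0(X,\ell))^2\mid D=1\big].$$
The rates depend on $\mu$ through
$$\kappa=\max_{j\ge0}\ \mu\big(\{j,\dots,2j\}\big),$$
which always lies between $1/(2+\log_2T)$ and $1$.

### 2.1 Assumptions and Identification

The nuisance functions are $\pi_g(W)=\mathbb P(G=g\mid W)$ and $m_t(W)=\mathbb E[Y_t-Y_0\mid G=\infty,W]$. Estimates $\hat\pi_g$ and $\hat m_t$ come from an auxiliary sample and are treated as fixed.

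**Assumption 2.1 (Conditional Parallel Trends).** For every $g\le T$,
$$\mathbb E[Y_t(0)-Y_0(0)\mid G=g,W]=m_t(W),$$
either *(post)* for all $t\ge g$, or *(all)* for all $t$.

Version (post) is the assumption of Lan et al. Version (all) also covers the periods between baseline and adoption, which are the periods examined in a pre-trend check.

**Assumption 2.2 (Sufficient Overlap).** For a constant $c>0$, we have $\pi_\infty\ge c$ and $c/T\le\pi_g\le1/(cT)$ for $g\le T$. The estimates $\hat\pi_g$ sum to one and satisfy these bounds with $2c$ in place of $c$.

Define the residuals and nuisance errors
$$R_t=Y_t-Y_0-\hat m_t(W),\qquad \delta_g=\pi_g-\pi_\infty\frac{\hat\pi_g}{\hat\pi_\infty},\qquad \eta_t=m_t-\hat m_t,$$
with $R_t=\eta_t=0$ for $t\le0$. With one cohort, $\delta_1=(\pi_1-\hat\pi_1)/(1-\hat\pi_1)$ is the propensity error in the bound of Lan et al.

**Assumption 2.3 (Nuisance Accuracy).** We have $|R_t|\le1$ and, for some $\varepsilon_\pi,\varepsilon_m\in(0,1]$,
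$$\mathbb E\Big(T\sum_{g=1}^T\delta_g^2\Big)^2\le\varepsilon_\pi^4,\qquad \mathbb E\Big(\frac1{2T}\sum_{t=1}^{2T}\eta_t^2\Big)^2\le\varepsilon_m^4 .$$

Each $\pi_g$ is of order $1/T$, so $\varepsilon_\pi$ is an average relative error.

**Assumption 2.4 (Smoothness in Covariates).** The law of $W$ is atomless and $X$ is uniform on $[0,1]^d$. Each $\theta_0(\cdot,\ell)$ lies in the unit Hölder ball of order $s>0$.

The case $d=0$ is the ordinary event-study curve. Throughout, we write
$$\varepsilon=\varepsilon_\pi\varepsilon_m,\qquad r_n=n^{-2s/(2s+d)},\qquad L=\log(2+\varepsilon^2/r_n).$$

Fix any admissible law of $W$ and any admissible nuisance estimates. Let $\mathcal R_{\rm post}$ and $\mathcal R_{\rm all}$ be the minimax expected losses over all distributions satisfying these assumptions, under the respective version of Assumption 2.1. Constants in $\lesssim$ and $\asymp$ depend only on $c,s,d$.

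For every integer $\ell\le T$, the doubly robust pseudo-outcome is
$$\widehat Y_\ell=\sum_{g=1}^T\Big(1\{G=g\}-1\{G=\infty\}\frac{\hat\pi_g(W)}{\hat\pi_\infty(W)}\Big)R_{g+\ell}.$$
Negative values of $\ell$ are called *leads*. For a complex measure $\nu$ on the circle, write $\nu[\ell]=\int e^{i\ell\omega}d\nu(\omega)$, and let $\|\nu\|$ be its total variation norm.

**Proposition 2.5 (Fourier Form of the Bias).** There are measures $\nu_W$ with $\mathbb E\|\nu_W\|^2\le2\varepsilon^2$ such that
$$\mathbb E[\widehat Y_\ell\mid W]=\mathbb E\big[D\,(Y_{G+\ell}(1)-Y_{G+\ell}(0))\mid W\big]+\nu_W[\ell],\qquad 0\le\ell\le T.$$
Under (all), we also have $\mathbb E[\widehat Y_\ell\mid W]=\nu_W[\ell]$ for $\ell<0$.

## 3 Limits of the DR-Learner for CATT

Partition $[0,1]^d$ into cubes of side $h=1/\lfloor n^{1/(2s+d)}\rfloor$. On a cube $Q$, let $p(x)$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on $Q$. Define
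$$M_\ell=\frac1{nh^d}\sum_{i:X_i\in Q}p(X_i)\widehat Y_{i,\ell}.$$
Let $\hat\Gamma$ be the matrix $(nh^d)^{-1}\sum_{i:X_i\in Q}D_i\,p(X_i)p(X_i)^\top$, with eigenvalues below $c$ raised to $c$. Given a bias correction $\tilde b_\ell$, set
$$\hat\theta(x,\ell)=p(x)^\top\hat\Gamma^{-1}(M_\ell-\tilde b_\ell),\qquad x\in Q. \tag{1}$$

We call the choice $\tilde b=0$ the DR-learner. Apart from the eigenvalue floor, it minimizes the incomplete squared loss $D\theta^2-2\widehat Y\theta$ of Lan et al. over piecewise polynomials.

**Theorem 3.1 (Optimality of the Product Rate).** The DR-learner has risk $\lesssim r_n+\varepsilon^2$, and
$$\mathcal R_{\rm post}\asymp r_n+\varepsilon^2 .$$
Under (all), the worst-case risk is still $\gtrsim r_n+\varepsilon^2$ for every estimator of either of the following kinds:

1. It does not use the treated units' outcomes $Y_t$ with $0<t<G$.
2. It is affine in the outcomes, with coefficients depending arbitrarily on $(W_i,G_i)_{i\le n}$ and the nuisance estimates.

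The first class contains the meta-learner of Lan et al. with any final-stage algorithm. The second allows linear use of any base periods, not-yet-treated controls and pre-trend adjustments.

## 4 Extrapolated DR-Learner for CATT

From now on, assume (all). By Proposition 2.5, each coordinate of $(M_\ell)_{\ell<0}$ is a noisy version of the negative Fourier coefficients of a measure. The nonnegative coefficients of the same measure are the bias. For each cube and coordinate, we solve
$$\tilde\nu\in\arg\min_\nu\ \|\nu\|+\|M-\nu[\cdot]\|_-,\qquad \tilde b_\ell=\operatorname{Re}\tilde\nu[\ell], \tag{2}$$
where $\|\cdot\|_-$ is a seminorm on finitely many leads. This is a penalized form of Beurling's minimal extrapolation (see de Castro and Gamboa, 2012). Only finitely many coefficients matter, so it is a finite-dimensional convex program. We fix a measurable minimizer.

**Lemma 4.1 (Extrapolation Error).** Suppose a seminorm $\|\cdot\|_+$ satisfies $\|\nu[\cdot]\|_+\le a(\|\nu\|+\|\nu[\cdot]\|_-)$ for all $\nu$. If $M_\ell=\nu_0[\ell]+\xi_\ell$ for $\ell<0$, then
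$$\|\tilde\nu[\cdot]-\nu_0[\cdot]\|_+\le2a\big(\|\nu_0\|+\|\xi\|_-\big).$$

For nonincreasing weights, the required inequality is elementary.

**Proposition 4.2.** If $\mu_0\ge\mu_1\ge\cdots$, then every $\nu$ satisfies
$$\sum_{\ell\ge0}\mu_\ell|\nu[\ell]|^2\le18\kappa\|\nu\|^2+\sum_{\ell\ge1}\mu_\ell|\nu[-\ell]|^2 .$$

**Theorem 4.3 (CATT Rates for Nonincreasing Weights).** If $\mu$ is nonincreasing, then
$$\mathcal R_{\rm all}\asymp r_n+\kappa\varepsilon^2 .$$
The rate is attained by (1) and (2) with $\|b\|_-^2=\kappa^{-1}\sum_{\ell\ge1}\mu_\ell|b_{-\ell}|^2$. This learner does not need to know $\varepsilon$.

**Unobserved Confounders:** The upper bound does not use $\varepsilon\le1$. Suppose $|Y_t-Y_0|\le1$, and take $\hat m_t=0$, $\hat\pi_g=1/(2T)$ and $\hat\pi_\infty=1/2$. Overlap allows $\varepsilon=1/c$, and the learner uses no part of $W$ other than $X$. For $\mu_\ell\propto1/(\ell+1)$ its risk is $\lesssim r_n+1/\log(2T)$. It is therefore consistent in this loss as $n,T\to\infty$, even when the confounders are unobserved.

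## 5 Extension to General Horizon Weights

For general weights, noise in the leads can be greatly amplified. The next inequality measures this amplification. For a set $S=\{\ell_1<\dots<\ell_J\}$ of positive integers, let $\mathcal N(S)$ be the set of negative integers of the form $\sum_k\alpha_k\ell_k$ with $\alpha\in\{-1,0,1\}^J$.

**Proposition 5.1 (Stable Paley Inequality).** There is an absolute constant $C$ such that, whenever $\ell_{k+1}\ge2\ell_k$ for all $k$, every complex measure satisfies
$$\Big(\sum_{k=1}^J|\nu[\ell_k]|^2\Big)^{1/2}\le C\Big(\|\nu\|+e^{5\sqrt J}\max_{j\in\mathcal N(S)}|\nu[j]|\Big).$$
The factor $e^{5\sqrt J}$ cannot be replaced by $e^{o(\sqrt J)}$.

Paley's inequality is the case in which the negative coefficients vanish. Proposition 5.1 lets us apply (2) to about $L^2$ time scales at once before the amplified noise exceeds the bias.

**Theorem 5.2 (CATT Rates for General Weights).** For every $\mu$,
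$$r_n+\kappa\varepsilon^2\ \lesssim\ \mathcal R_{\rm all}\ \lesssim\ r_n+\kappa\varepsilon^2+\frac{\varepsilon^2}{L^2}.$$
If $\mu$ is supported on $\{1,2,4,8,\dots\}$, the upper bound is the minimax rate.

**Remark 5.3.** The theorem gives the exact rate for every $\mu$ once $L^2\ge1/\kappa$, and hence once $\varepsilon^2/r_n\ge\exp\sqrt{2+\log_2T}$. Below this threshold both ends occur, but we do not identify the rate for each individual $\mu$. The learner in Theorem 5.2 uses $\varepsilon$ to choose how many scales to pool.

**Example 5.4.** For $T\ge2$, the results give the following rates.

| Horizon weights | DR-learner, or best linear estimator | $\mathcal R_{\rm all}$ |
|---|---|---|
| A single horizon | $r_n+\varepsilon^2$ | $r_n+\varepsilon^2$ |
| Uniform on $0,\dots,T$ | $r_n+\varepsilon^2$ | $r_n+\varepsilon^2$ |
| $\mu_\ell\propto1/(\ell+1)$ | $r_n+\varepsilon^2$ | $r_n+\varepsilon^2/\log T$ |
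| Uniform on the powers of two up to $T$ | $r_n+\varepsilon^2$ | $r_n+\varepsilon^2/\min\{\log T,L^2\}$ |

The last two rows have the same order as $n\to\infty$. When $\varepsilon^2/r_n=\log T$ is large, however, they are of order $\varepsilon^2/\log T$ and $\varepsilon^2/(\log\log T)^2$. So for doubling horizons, no bound consisting of the oracle rate plus a nuisance term free of $n$ can be sharp.

## Impact Statement

This work is theoretical. The improvements it identifies are at most logarithmic in the panel length and rely on parallel trends before adoption.

## A Proofs

### A.1 Identification

*Proof of Proposition 2.5.* Given $W$ and $G=\infty$, the mean of $R_t$ is $\eta_t$. Given $W$ and $G=g\le t$, it is $\eta_t$ plus the conditional treatment effect. Under (all), it is $\eta_t$ for $t<g$. The bias of $\widehat Y_\ell$ given $W$ is therefore $\sum_g\delta_g\eta_{g+\ell}$. This equals $\nu_W[\ell]$ for
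$$d\nu_W(\omega)=\Big(\sum_{g=1}^T\delta_ge^{ig\omega}\Big)\Big(\sum_{t=1}^{2T}\eta_te^{-it\omega}\Big)\frac{d\omega}{2\pi}.$$
Cauchy–Schwarz and Parseval give $\|\nu_W\|^2\le\sum_g\delta_g^2\sum_t\eta_t^2$. A second use of Cauchy–Schwarz, with Assumption 2.3, gives $\mathbb E\|\nu_W\|^2\le2\varepsilon^2$. ∎

### A.2 Extrapolation Inequalities

*Proof of Lemma 4.1.* By the triangle inequality and the optimality of $\tilde\nu$,
$$\|\tilde\nu-\nu_0\|+\|\tilde\nu[\cdot]-\nu_0[\cdot]\|_-\le\|\tilde\nu\|+\|M-\tilde\nu[\cdot]\|_-+\|\nu_0\|+\|\xi\|_-\le2(\|\nu_0\|+\|\xi\|_-).$$
Apply the hypothesis to $\tilde\nu-\nu_0$. ∎

*Proof of Proposition 4.2.* The interval $\{\lceil\ell/2\rceil,\dots,\ell\}$ has at least $\ell/2$ points and mass at most $\kappa$. Monotonicity gives $\ell\mu_\ell\le2\kappa$.

We bound $F(\omega)=\sum_{\ell\ge1}\mu_\ell\sin\ell\omega$ in the classical way. For $0<\omega\le\pi$, let $N=\lfloor\pi/\omega\rfloor$. The terms with $\ell\le N$ contribute at most $2\kappa N\omega\le2\pi\kappa$. By Abel summation, the rest contribute at most $\mu_{N+1}/\sin(\omega/2)\le(N+1)\mu_{N+1}\le2\kappa$ in absolute value. Hence
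$$\sum_{\ell\ge1}\mu_\ell\big(|\nu[\ell]|^2-|\nu[-\ell]|^2\big)=2i\iint F(\omega-\omega')\,d\nu(\omega)\,d\bar\nu(\omega')\le4(\pi+1)\kappa\|\nu\|^2 .$$
Add $\mu_0|\nu[0]|^2\le\kappa\|\nu\|^2$. ∎

For Proposition 5.1 we use the following result, where $[B,A]=BA-AB$.

**Theorem A.1 (Tao, 2019; Theorem 0.3 of the arXiv version).** Let $\mathcal H$ be an infinite-dimensional Hilbert space. For every $0<\gamma\le1/2$, there are bounded operators $A,B$ on $\mathcal H$ with $\|[B,A]-I\|\le\gamma$ and $\|A\|\,\|B\|=O(\log^5(1/\gamma))$.

For a scalar or vector-valued function on the torus $\mathbb T^J$, let $\|f\|_{\mathbb A}$ be the sum of the norms of its Fourier coefficients. This norm is submultiplicative, including under tensor and inner products.

**Lemma A.2.** Let $\sum_{k\le J}|c_k|^2=1$, and put $w_k=c_kz_k$ for $z\in\mathbb T^J$. There are functions $f_k(z_1,\dots,z_{k-1})$ such that, for an absolute constant $C$,
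$$\sup_z\Big|\sum_{k=1}^J(w_k+\bar w_kf_k)\Big|\le C,\qquad \|f_k\|_{\mathbb A}\le Ce^{4\sqrt J}.$$

*Proof.* A near-commutator turns $\sum_kw_k$ into a telescoping sum, up to terms in $\bar w_k$ and a residual. We remove the residual with faster and faster copies of the same operators. The faster copies are restarted often, which keeps $\|\cdot\|_{\mathbb A}$ under control.

**Step 1: operators.** Let $K\ge2$ be an integer. Apply Theorem A.1 with $\gamma=K^{-2}$ on a complex Hilbert space, and rescale so that
$$\|A\|=1,\qquad \chi:=\|B\|=O(\log^5K),\qquad [B,A]=I+E,\quad\|E\|\le K^{-2}.$$
Fix $K$ so large that $4\chi\le K$ and $2+8\chi^2\le K/2$. Both $K$ and $\chi$ are now absolute constants.

Start with the scalars $A_0=0$ and $\Psi_0=1$. On $\mathcal H^{\otimes j}$, put
$$A_j=A_{j-1}\otimes I+K^j\,I\otimes A,$$
so that $\|A_j\|\le2K^j$. Abbreviate $\Psi=\Psi_{j-1}$, $\Psi'=[\Psi,A_{j-1}]$ and $\Psi''=[\Psi',A_{j-1}]$. Define
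$$\Phi_j=K^{-j}\,\Psi\otimes B-\tfrac12K^{-2j}\,\Psi'\otimes B^2,\qquad \Psi_j=\Psi\otimes I-[\Phi_j,A_j].$$
Since $[B^2,A]=2B+BE+EB$, the terms in $\Psi'\otimes B$ cancel, leaving
$$\Psi_j=-\Psi\otimes E+\tfrac12K^{-j}\,\Psi'\otimes(BE+EB)+\tfrac12K^{-2j}\,\Psi''\otimes B^2 .$$
We have $\|\Psi'\|\le4K^{j-1}\|\Psi\|$ and $\|\Psi''\|\le16K^{2j-2}\|\Psi\|$. Therefore
$$\|\Psi_j\|\le K^{-2}(1+4\chi/K+8\chi^2)\|\Psi\|\le\|\Psi\|/(2K),\qquad \|\Phi_j\|\le2\chi K^{-j}\|\Psi\| .$$
By induction,
$$\|\Psi_j\|\le(2K)^{-j},\qquad \|\Phi_j\|\le C\,2^{-j}K^{-2j}. \tag{3}$$

**Step 2: states.** Put $s_k=\sum_{i<k}|c_i|\le\sqrt J$. At level $j\ge1$, split $\{1,\dots,J\}$ into windows according to the value of $\lfloor(2K)^js_k/\sqrt J\rfloor$. The windows are intervals, they refine those of the previous level, and there are at most $2K^{2j}$ of them.

If $k$ is the first index of its level-$j$ window, let $v_{j,k}$ be a fixed unit vector of $\mathcal H$. Otherwise let
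$$v_{j,k}=\exp\big(iK^j(w_{k-1}A+\bar w_{k-1}A^*)\big)\,v_{j,k-1}.$$
Set $u_{j,k}=v_{1,k}\otimes\dots\otimes v_{j,k}$. This is a unit vector depending only on $z_1,\dots,z_{k-1}$.

The $|c_i|$ that enter $v_{j,k}$ sum to at most $\sqrt J(2K)^{-j}$. Expanding the exponentials gives $\|v_{j,k}\|_{\mathbb A}\le\exp(2^{1-j}\sqrt J)$, and so $\|u_{j,k}\|_{\mathbb A}\le e^{2\sqrt J}$.

**Step 3: telescoping.** Define
$$\psi_{j,k}=\langle\Psi_ju_{j,k},u_{j,k}\rangle,\qquad f_{j,k}=\langle[\Phi_j,A_j^*]u_{j,k},u_{j,k}\rangle,$$
with $\psi_{0,k}=1$. Fix $j$ and let $H_k=w_kA_j+\bar w_kA_j^*$. This operator is self-adjoint, with $\|H_k\|\le4K^j|c_k|$. Taylor's formula gives
$$\big\|e^{-iH_k}\Phi_je^{iH_k}-\Phi_j-i[\Phi_j,H_k]\big\|\le2\|H_k\|^2\|\Phi_j\|\le32K^{2j}|c_k|^2\|\Phi_j\|.$$

When $k$ and $k+1$ share a level-$j$ window, nesting gives $u_{j,k+1}=e^{iH_k}u_{j,k}$. The quantities $\langle(e^{-iH_k}\Phi_je^{iH_k}-\Phi_j)u_{j,k},u_{j,k}\rangle$ thus telescope within each window, to a sum of modulus at most $2\|\Phi_j\|$. By the definition of $\Psi_j$,
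$$\langle[\Phi_j,H_k]u_{j,k},u_{j,k}\rangle=w_k(\psi_{j-1,k}-\psi_{j,k})+\bar w_kf_{j,k}.$$
Summing over all windows and using (3),
$$\Big|\sum_k\big\{w_k(\psi_{j-1,k}-\psi_{j,k})+\bar w_kf_{j,k}\big\}\Big|\le36K^{2j}\|\Phi_j\|\le C2^{-j}.$$
Also $\|f_{j,k}\|_{\mathbb A}\le4K^j\|\Phi_j\|e^{4\sqrt J}\le C2^{-j}e^{4\sqrt J}$. Now sum over $j$. Since $\psi_{j,k}\to0$ by (3), the functions $f_k=\sum_{j\ge1}f_{j,k}$ have both properties. ∎

The next example follows Méla (1982).

**Lemma A.3.** Let $S$ be a finite set of positive integers with successive ratios at least $3$, and let $N\ge1$ be an integer. There is a measure with $\|\nu\|\le1$, $\nu[\ell]=1/(2N)$ for $\ell\in S$, and $|\nu[\ell]|\le2^{-N}$ for $\ell\notin S$.

*Proof.* Bernstein's inequality states that $|P'(0)|\le2N\sup_{[-1/2,1/2]}|P|$ for polynomials of degree at most $N$. By Hahn–Banach, there is a signed measure $\varrho$ on $[-1/2,1/2]$ with $\|\varrho\|\le1$ and $\int P\,d\varrho=P'(0)/(2N)$ for these polynomials. Its first moment is $1/(2N)$. Its moments of orders $2,\dots,N$ vanish, and the higher ones have modulus at most $2^{-N}$.

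Let $\nu$ have the following density with respect to $d\omega/2\pi$:
$$\iint e^{i\psi}\prod_{\ell\in S}\big(1+2t\cos(\ell\omega+\psi)\big)\,\frac{d\psi}{2\pi}\,d\varrho(t).$$
The sums $\sum_{\ell\in S}\alpha_\ell\ell$ with $\alpha\in\{-1,0,1\}^S$ are distinct. Hence the product is a probability density in $\omega$, and $\|\nu\|\le1$. The coefficient of $\nu$ at such a sum is $1\{\sum\alpha_\ell=1\}\int t^{\sum|\alpha_\ell|}d\varrho$, and all other coefficients vanish. ∎

*Proof of Proposition 5.1.* We first smooth by a Riesz product, a standard device (see Fournier, 2014). Push $\nu$ forward under $\omega\mapsto(e^{i\ell_k\omega})_{k\le J}$ and convolve with the probability density $\prod_k(1+\operatorname{Re}z_k)$. The resulting measure $\nu'$ has $\|\nu'\|\le\|\nu\|$ and
$$\int z^\alpha d\nu'=2^{-\sum|\alpha_k|}\,\nu\Big[\sum_k\alpha_k\ell_k\Big]\qquad\text{for }\alpha\in\{-1,0,1\}^J.$$
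Its other coefficients vanish.

Let $q=\max_{j\in\mathcal N(S)}|\nu[j]|$. Every monomial of $\bar z_kf_k$ has last nonzero exponent $-1$, and $\sum_{i<k}\ell_i<\ell_k$. Hence $|\int\bar z_kf_k\,d\nu'|\le\|f_k\|_{\mathbb A}\,q$. Integrating the bounded function of Lemma A.2 against $\nu'$ gives
$$\tfrac12\Big|\sum_kc_k\nu[\ell_k]\Big|\le C\|\nu\|+C\sqrt J\,e^{4\sqrt J}q .$$
Maximizing over $c$ proves the inequality.

For sharpness, suppose it holds with a constant $C$ and a factor $\Lambda$ in place of $e^{5\sqrt J}$. For large $J$, apply Lemma A.3 with $|S|=J$ and $N=\lfloor\sqrt J/(4C)\rfloor$. This gives $2C\le C(1+\Lambda2^{-N})$, so $\Lambda\ge2^N$. ∎

### A.3 Rates

We first reduce the risk of (1) to the error of its bias correction. On a cube $Q$, put
$$b_\ell=\mathbb E\big[p(X)\nu_W[\ell]\mid X\in Q\big],\qquad \xi_\ell=M_\ell-\mathbb EM_\ell .$$
Each coordinate of $b$ is the Fourier transform of a measure $\nu_0$. Since $p$ is bounded, Jensen's inequality shows that the average of $\|\nu_0\|^2$ over cubes is $\lesssim\varepsilon^2$. Under (all), $M_\ell=b_\ell+\xi_\ell$ for $\ell<0$.

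We have $|\widehat Y_\ell|\le1/(2c)$ and $(nh^d)^{-1}\asymp h^{2s}\asymp r_n$. Each coordinate of $\xi_\ell$ is thus a sum of independent centered terms of size $O(r_n)$, with total variance $O(r_n)$. Bernstein's tail bound and a union bound give, for any finite nonempty set $\mathcal N$,
$$\mathbb E\max_{\ell\in\mathcal N}|\xi_\ell|^2\lesssim r_n\log^2(2|\mathcal N|). \tag{4}$$

**Lemma A.4.** For any correction $\tilde b$,
$$\mathbb E\|\hat\theta-\theta_0\|^2_{D=1}\lesssim r_n+h^d\sum_Q\sum_\ell\mu_\ell\,\mathbb E|\tilde b_\ell-b_\ell|^2 .$$

*Proof.* Let $\Gamma=\mathbb E[Dpp^\top\mid X\in Q]\succeq cI$. The eigenvalue floor is the Frobenius projection onto the convex set of matrices $\succeq cI$, so $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim r_n$.

Taylor's theorem gives $\theta_0(\cdot,\ell)=p^\top\beta_\ell+O(h^s)$ on $Q$, with $|\beta_\ell|\lesssim1$. By Proposition 2.5, $\mathbb EM_\ell=\Gamma\beta_\ell+b_\ell+O(h^s)$. Thus
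$$\hat\Gamma^{-1}(M_\ell-\tilde b_\ell)-\beta_\ell=\hat\Gamma^{-1}\big\{\xi_\ell+(b_\ell-\tilde b_\ell)+(\Gamma-\hat\Gamma)\beta_\ell+O(h^s)\big\}.$$
The claim follows because $\|\hat\Gamma^{-1}\|\le1/c$ and the density of $X$ given $D=1$ lies in $[c,1/c]$. ∎

Below we work with one cube and one coordinate, and then average. Taking real parts in (2) cannot increase the error, since $b$ is real.

*Upper bound in Theorem 3.1.* Take $\tilde b=0$ and use $|b_\ell|\le\|\nu_0\|$. Only (post) is needed. ∎

*Upper bound in Theorem 4.3.* By Proposition 4.2, Lemma 4.1 applies with $\|b\|_+^2=\sum_\ell\mu_\ell|b_\ell|^2$ and $a^2=18\kappa$. Since $\mathbb E\|\xi\|_-^2\lesssim r_n/\kappa$, we obtain $\mathbb E\|\tilde b-b\|_+^2\lesssim\kappa\|\nu_0\|^2+r_n$. Apply Lemma A.4. ∎

*Upper bound in Theorem 5.2.* Let $J=\lceil(L/14)^2\rceil$. Set $\tilde b_0=0$, at a cost of at most $\kappa\|\nu_0\|^2$.

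Consider the blocks $I_k=[2^k,2^{k+1})$ of positive mass, treating even and odd $k$ separately. Sort the blocks by decreasing mass and cut the list into groups of $J$, the last possibly smaller. The largest mass in the first group is at most $\kappa$. In each later group it is at most the average mass of the preceding group. Over both parities, these largest masses sum to at most $2(\kappa+1/J)$.

Within a group, draw one horizon from each block, independently and with law $\mu(\cdot\mid I_k)$. The resulting set $S$ has successive ratios at least $2$. Let $\tilde b^S$ be the output of (2) with
$$\|b\|_-=e^{5\sqrt J}\max_{j\in\mathcal N(S)}|b_j| .$$
Since $|\mathcal N(S)|\le3^J$, Proposition 5.1, Lemma 4.1 and (4) give, for each $S$,
$$\mathbb E\sum_{\ell\in S}|\tilde b^S_\ell-b_\ell|^2\lesssim\|\nu_0\|^2+J^2e^{10\sqrt J}r_n\lesssim\|\nu_0\|^2+r_n+\varepsilon^2 .$$
The last step uses $J^2e^{10\sqrt J}\le e^{14\sqrt J}\le e^{14+L}$.

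For a horizon $\ell$ of positive mass in the group, define $\tilde b_\ell$ as the average of $\tilde b_\ell^S$ over $S$, conditional on $\ell\in S$. By Jensen's inequality, the group's contribution to $\sum_\ell\mu_\ell|\tilde b_\ell-b_\ell|^2$ is at most its largest block mass times $\mathbb E_S\sum_{\ell\in S}|\tilde b^S_\ell-b_\ell|^2$. Summing over groups and applying Lemma A.4 bounds the risk by a constant times
$$r_n+(\kappa+1/J)(r_n+\varepsilon^2)\lesssim r_n+\kappa\varepsilon^2+\varepsilon^2/L^2 .\qquad∎$$

### A.4 Lower Bounds

All lower bounds use one construction, which turns a prescribed measure into nuisance bias. As is usual in structure-agnostic lower bounds, the perturbations are drawn independently on a fine partition of the covariate space.

Fix a measure with $\|\nu\|\le1$ and a real sequence $\tau$ with $\tau_\ell=0$ for $\ell<0$. Fix also a function $\sigma(x)\in[-1,1]$ such that each $\tau_\ell\sigma$ lies in the Hölder ball. In this subsection,
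$$b_\ell=c_0\,\varepsilon\operatorname{Re}\nu[\ell],\qquad c_0=c/16,\qquad b_{-\infty}=\tau_{-\infty}=0 .$$

**Perturbations.** Write $d\nu=e^{i\vartheta}d|\nu|$. Let $U=(\omega,\psi)$, where $\omega$ has law $|\nu|/\|\nu\|$ and $\psi$ is an independent uniform angle. If $\nu=0$, any law for $\omega$ will do. Define
$$a_g(U)=c\,\varepsilon_\pi\cos(g\omega+\psi),\qquad f_t(U)=\tfrac18\varepsilon_m\|\nu\|\cos(t\omega+\psi+\vartheta(\omega)),$$
and $a_\infty=0$. These variables are centered, and $\mathbb E_U[a_gf_t]=b_{t-g}$. With $\bar a(w,U)=\sum_g\hat\pi_g(w)a_g(U)$, put
$$\pi_g(w,U)=\hat\pi_g(w)(1+a_g-\bar a),\qquad q_t(w,U)=f_t+\mathbb E_U[\bar af_t].$$

Assumption 2.2 forces $c\le1/4$, so $1+a_g-\bar a\in[1/2,3/2]$. The $\pi_g$ therefore sum to one and satisfy overlap. Moreover,
$$\delta_g=\hat\pi_ga_g,\qquad T|\delta_g|\le\varepsilon_\pi/2,\qquad |q_t|\le\varepsilon_m/4 .$$
Let $\Pi_{w,g}$ be the law of $U$ tilted by the density $1+a_g-\bar a$. For every $g$, including $\infty$,
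$$\int q_t(w,u)\,d\Pi_{w,g}(u)=\mathbb E_U[a_gf_t]=b_{t-g}. \tag{5}$$

**Distributions.** Partition the space of $W$ into cells of probability at most $1/(100n^2)$. Attach an independent copy of $U$ to each cell, and write $U(w)$ for the copy at $w$. Given these copies, generate a unit as follows.

Draw $W$, then $G$ from $\pi(W,U(W))$, and then a fresh $U'$ from $\Pi_{W,G}$. Set $Y_0=0$ and
$$R_t=\sigma(X)\big\{q_t(W,U(W))-q_t(W,U')\big\}+Z_t .$$
Here $Z$ is drawn independently given $(W,G)$, from a law chosen below that satisfies
$$|Z_t|\le\tfrac12,\qquad \mathbb E[Z_t\mid W,G]=\sigma(X)(b_{t-G}+\tau_{t-G}). \tag{6}$$
Finally, let $Y_t=\hat m_t(W)+R_t$ and $Y_t(0)=Y_t-\sigma(X)\tau_{t-G}$.

We have $|R_t|\le1$. By (5) and (6),
$$\mathbb E[Y_t(0)\mid W,G]=\hat m_t(W)+\sigma(X)q_t(W,U(W)),$$
which does not depend on $G$. Every realization of the copies thus gives a distribution in the model (all), with $\theta_0(x,\ell)=\sigma(x)\tau_\ell$.

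**Averaging.** With probability at least $0.99$, the $n$ units fall in different cells. On this event, the mixture over the copies agrees with the *averaged model*, in which each unit has its own $U$. The two sample laws are therefore within $0.01$ in total variation.

In the averaged model, $G$ given $W$ has law $\hat\pi(W)$. Given $(W,G)$, the variables $U$ and $U'$ are i.i.d. The vector $(q_t(W,U)-q_t(W,U'))_t$ is then conditionally symmetric. So the law of the data depends on the sign of $\sigma(X)$ only through $Z$.

**Lemma A.5.** Let $1/h$ be a positive integer with $nh^d\ge1$. Suppose that, for all $\ell$,
$$|\tau_\ell|\le h^s,\qquad |b_\ell+\tau_\ell|\le\tfrac14(nh^d)^{-1/2}.$$
Then $\mathcal R_{\rm all}\gtrsim\sum_\ell\mu_\ell\tau_\ell^2$.

*Proof.* Partition $[0,1]^d$ into cubes $Q$ of side $h$ with corners $x_Q$. For signs $\sigma_Q=\pm1$, let
$$\sigma(x)=\sum_Q\sigma_Q\,\varphi((x-x_Q)/h).$$
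Here $\varphi$ is a fixed nonzero smooth bump supported inside the unit cube, small enough that $|\sigma|\le1$ and $h^s\sigma$ lies in the Hölder ball. For $d=0$, take $\varphi=1$.

Put $\lambda=\frac12(nh^d)^{-1/2}$. Let $\zeta\in\{-1,1\}$ have conditional mean $\lambda\sigma(X)$, and set $Z_t=\zeta(b_{t-G}+\tau_{t-G})/\lambda$. This satisfies (6).

The Kullback–Leibler divergence between signs with means $y$ and $-y$ is $y\log\frac{1+y}{1-y}\le4y^2$ for $|y|\le1/2$. Flipping one $\sigma_Q$ therefore changes the averaged sample law by divergence at most $4nh^d\lambda^2=1$. By Pinsker's inequality, the corresponding mixtures are within $2^{-1/2}+0.02<3/4$ in total variation.

The two targets differ on $Q$ by $4h^d\|\varphi\|_2^2\sum_\ell\mu_\ell\tau_\ell^2$ in squared $L^2(dx\otimes\mu)$ distance. The loss is at least $c$ times the squared error in this norm. Assouad's lemma (Tsybakov, 2009, Section 2.7) sums the two-point bounds over the $h^{-d}$ cubes and gives the claim. ∎

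*Lower bounds in Theorems 4.3 and 5.2.* We apply Lemma A.5 three times.

*The term $r_n$.* Take $\nu=0$, $h=1/\lfloor n^{1/(2s+d)}\rfloor$ and $\tau_\ell=\frac14(nh^d)^{-1/2}$ for $\ell\ge0$.

*The term $\kappa\varepsilon^2$.* Let $j$ attain the maximum defining $\kappa$. A shifted Fejér kernel has $\|\nu\|=1$ and
$$\nu[\ell]=\Big(1-\frac{|\ell-2j|}{2j+1}\Big)_+ .$$
These coefficients vanish for $\ell<0$ and are at least $1/2$ on $[j,2j]$. Take $\tau=-b$ and $h=1$.

*The term $\varepsilon^2/L^2$.* Let $\mu$ be supported on the powers of two. We may assume $\varepsilon^2\ge r_n$, since otherwise the term is $\lesssim r_n$. Either the even or the odd powers up to $T$ form a set $S$ with $\mu(S)\ge1/2$.

Take $\nu$ from Lemma A.3, $\tau_\ell=-b_\ell$ for $\ell\ge0$, and $h=1/\lfloor\varepsilon^{-1/s}\rfloor$. Then $|\tau_\ell|\le h^s$, $nh^d\ge1$, and $|b_\ell+\tau_\ell|\le c_0\varepsilon2^{-N}$. The lemma applies once $4^N\ge nh^d\varepsilon^2$. Since
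$$nh^d\varepsilon^2\le2^d(\varepsilon^2/r_n)^{1+d/(2s)},$$
some $N\lesssim L$ suffices. Hence $\mathcal R_{\rm all}\gtrsim\varepsilon^2/N^2\gtrsim\varepsilon^2/L^2$. ∎

*Lower bounds in Theorem 3.1.* We already know that $\mathcal R_{\rm post}\ge\mathcal R_{\rm all}\gtrsim r_n$. It remains to obtain $\varepsilon^2$ in each case.

*The model (post).* Let $\nu$ be the unit mass at $0$, so that $b_\ell=c_0\varepsilon$ at every integer $\ell$. Take $\tau_\ell=-c_0\varepsilon$ for $\ell\ge0$, $\sigma\equiv\pm1$ and $Z=0$. Condition (6) holds for the never-treated units and for $t\ge G$, which is all that (post) requires. The two averaged models coincide, while their targets differ by $2c_0\varepsilon$ everywhere. The two-point bound gives $\mathcal R_{\rm post}\gtrsim\varepsilon^2$.

*Estimators of the first kind.* Use the same $\nu,\tau,\sigma$ with $Z_t=\sigma\cdot(b_{t-G}+\tau_{t-G})$. Now (all) holds. The variable $Z_t$ is nonzero only for treated units before adoption. The estimator ignores those outcomes, so the same two-point bound applies.

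*Affine estimators.* Take $\sigma\equiv1$ and $Z_t=b_{t-G}+\tau_{t-G}$. Draw independent uniform angles $\omega_0,\psi_0$, and put $y_j=c_0\varepsilon\cos(j\omega_0+\psi_0)$. These variables are centered and uncorrelated, with variance $c_0^2\varepsilon^2/2$. Choose between two cases with equal probability:

- $\nu$ is the mass $e^{i\psi_0}$ at $\omega_0$, so that $b=y$, and $\tau=0$.
- $\nu=0$, and $\tau_j=y_j$ for $j\ge0$.

Condition on a design $(W_i,G_i)_{i\le n}$ whose units lie in different cells. The likelihood of such a design does not depend on $(\nu,\tau)$, so their prior is unchanged. Given also $(\nu,\tau)$, the mean of $R_{i,t}$ is $b_{t-G_i}+\tau_{t-G_i}$.

An affine estimate $\hat\theta(x,\ell)$ thus has conditional mean $\alpha+\sum_j\gamma_j(b_j+\tau_j)$, where $\alpha$ and $\gamma$ do not depend on $(\nu,\tau)$. Its squared bias, averaged over the prior, is at least
$$\frac{c_0^2\varepsilon^2}{4}\big\{\gamma_\ell^2+(1-\gamma_\ell)^2\big\}\ge\frac{c_0^2\varepsilon^2}{8}.$$
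This holds for every $x$ and $\ell$, on a set of designs of probability at least $0.99$. Integrating gives a worst-case risk $\gtrsim\varepsilon^2$. ∎
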